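\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\ave}{\mathrm{ave}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\loc}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1
\vert\kern-0.25ex\vert\kern-0.25ex\vert}_G}

\begin{document}

\title[Order-optimal Size-independent Zooming]{Order-optimal Size-independent Zooming for Average-preserving Consensus with Quantized Relative State Measurements}
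\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast a common quantization range can shrink in average-preserving consensus if it must be valid on networks of every size. We consider first-order agents on connected undirected graphs with degrees at most $d\geq 3$. The agents share a clock and know $d$ and a bound $E_0$ on the initial deviations, and information crosses one edge per time unit. We construct a protocol with three-level relative sensors and $(2d+1)$-ary broadcasts that preserves the average, never saturates, and brings all neighbors within $\varepsilon E_0$ of each other in time $O\big(\varepsilon^{-2}\log d/W(\varepsilon^{-1}\log d)\big)$, where $W$ is the Lambert function. Conversely, for every small $\varepsilon$ there is a graph on which every deterministic average-preserving protocol needs time of this order, even if it is designed for that graph and uses exact states and unlimited messages. For fixed $d$, the optimal range is therefore of order $E_0/\sqrt{t\log t}$. We also obtain the tight round complexity of fractional locally optimal load balancing for large loads.
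\end{abstract}

\maketitle

\section{Introduction}
Consensus protocols let a group of agents reach agreement through interactions between neighbors. The standard Laplacian protocol \cite{Olfati2004} has the further property that the average of the states never changes. When the states are amounts of work, energy, or another shared resource, this invariance is a constraint that every admissible protocol must satisfy at all times.

Sensors and channels with finitely many levels can deliver asymptotic consensus through zooming \cite{Brockett2000}: the quantization range is reduced as the agents approach each other. The reduction must be slow enough to prevent saturation, and a safe speed is usually derived from global information. The designs in \cite{Carli2010,Li2011} use spectral data of the network, and the scheme in \cite{Compression2025} coordinates the zoom by means of a bound on the diameter.

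For relative state measurements, Wakaiki \cite{Wakaiki2022} designed a self-triggered protocol with the common range $E(t)=2\Gamma_\infty E_0e^{-\omega t}$. Here $\omega$ is smaller than the algebraic connectivity $\lambda_2$, and $\Gamma_\infty\geq1$ measures the transient of the Laplacian flow. The number of levels must exceed $2d_i\Gamma_\infty/\lambda_2$ for every degree $d_i$. The need to know $\lambda_2$ and $\Gamma_\infty$ is identified as a drawback in Section~4.3 of that paper.

A relative sensor, however, saturates only when two \emph{neighbors} are far apart. The disagreement across a whole network cannot decay at a speed independent of its size, but the disagreement between neighbors might. We therefore ask for the fastest range $E(t)$ that is safe on all networks of bounded degree, and whether finer sensors or knowledge of the network permit a faster one.

We answer both questions for deterministic average-preserving protocols on undirected graphs with degrees at most $d\geq3$, assuming that information crosses one edge per time unit. The answer is expressed by
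\begin{equation}\label{eq:Psi}
\Psi(\ell)\coloneqq\frac{\ell^2\log d}{W(\ell\log d)},\qquad \ell>0.
\end{equation}
Our contributions are the following.

1. We give a protocol that reduces the range to $\varepsilon E_0$ in time $O(\Psi(1/\varepsilon))$ without saturation (Theorem~\ref{thm:main}). It uses the sensor and the message alphabet of \cite{Wakaiki2022} with only three quantization levels. The agents share a clock and know only $d$ and a bound $E_0$ on the initial deviations.

2. For each $\varepsilon\leq10^{-4}$, we construct a graph on which time $\Omega(\Psi(1/\varepsilon))$ is necessary (Theorem~\ref{thm:lower}). This holds even if the agents know the graph, measure their absolute states exactly, send arbitrary messages, and may shift the average by $E_0/8$.

The constants in both bounds are absolute. In the worst case over graphs, unlimited accuracy and complete knowledge of the network thus save only a constant factor. For fixed $d$, the optimal range has order $E_0/\sqrt{t\log t}$. The obstruction comes from conservation, since a range of order $E_0/t$ is possible when the average is allowed to move freely.

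The closest earlier work is by Feuilloley, Hirvonen, and Suomela \cite{Feuilloley2015}. They asked how many rounds are needed to redistribute loads in $[0,\ell]$ so that adjacent loads differ by at most one. With exact data and unbounded messages, they proved the lower bound $\Omega(\ell)$, a matching upper bound on paths and cycles, and a $\mathrm{poly}(\ell,d)$ upper bound for divisible loads on general graphs. Corollary~\ref{cor:load} closes this gap for divisible loads. Table~\ref{table:comparison} collects the bounds.

\begin{table}[b]
\caption{Worst-case time needed to bring all neighbors within $\varepsilon E_0$.}
\label{table:comparison}
\centering\small
\begin{tabular}{r|lll}
& Average & Data & Time\\ \hline
This paper & Preserved & Three-level & $\Theta(\Psi(1/\varepsilon))$\\
\cite{Feuilloley2015} & Preserved & Exact & $\Omega(1/\varepsilon)$ and $\mathrm{poly}(1/\varepsilon,d)$\\
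Laplacian flow (Example~\ref{ex:laplace}) & Preserved & Exact & Unbounded in $N$\\
Example~\ref{ex:free} & Not preserved & Three-level & $O(1/\varepsilon)$
\end{tabular}
\end{table}

Three difficulties have to be overcome:
\begin{itemize}
\item quantization errors accumulate along paths;
\item amounts exponential in $1/\varepsilon$ may have to cross a single edge, and they must balance exactly although the messages have bounded length;
\item the lower bound cannot rely on hiding the topology from the agents.
\end{itemize}
For the first, we compare the measured drop along a walk with a multiple of its length, as is done in gradient clock synchronization \cite{Lenzen2010}, and reduce the excess on geometrically shrinking length scales. Each reduction matches high agents with low agents, an idea already used in \cite{Feuilloley2015}. For the second, we combine the proposal rule of Bar-Yehuda, Censor-Hillel, and Schwartzman \cite{BarYehuda2017} with kernel scaling in the style of \cite{Solomon2015}. Taking a resolvent as the kernel yields both short messages and an exactly antisymmetric flow. For the third, we start from the cluster trees of Kuhn, Moscibroda, and Wattenhofer \cite{Kuhn2016}; see also \cite{Coupette2021}. We encode their structure in the initial states on one fixed graph, by a gluing argument of the kind used in \cite{Leighton1982,Bowen2003}.

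Section~\ref{sec:model} describes the model, and Section~\ref{sec:prelim} develops two subroutines. The protocol is constructed and analyzed in Section~\ref{sec:analysis}, and its optimality is proved in Section~\ref{sec:lower}. Section~\ref{sec:examples} presents examples and the application to load balancing, followed by the conclusion in Section~\ref{sec:conclusion}.

Notation: Logarithms are natural. For $u>0$, $W(u)$ is the positive solution of $We^W=u$. The maximum norm and its induced matrix norm are written $\|\cdot\|_\infty$. The mean of the entries of $v$ is $\ave(v)$, and $\mathbf 1_S$ is the indicator vector of a set $S$. Graph distance is denoted by $\dist$. Constants in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

\section{System Model}\label{sec:model}
\subsection{Multi-agent system}
The agents are the vertices $1,\dots,N$ of a fixed simple undirected graph $G$, where $N\geq2$. We write $\mathcal N_i$ for the set of neighbors of $i$ and $A$ for the adjacency matrix. Agent $i$ obeys
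\[
\dot x_i(t)=u_i(t),\quad t\geq0;\qquad x_i(0)=x_{i0}\in\mathbb R,
\]
and $x(t)$ and $x_0$ denote the stacked vectors.

\begin{assumption}\label{as:graph}
The graph $G$ is connected, and the agents know an integer $d\geq3$ that bounds all degrees.
\end{assumption}

\begin{assumption}\label{as:initial}
The agents know a number $E_0>0$ such that $|x_{i0}-\ave(x_0)|\leq E_0$ for all $i$.
\end{assumption}

We measure the disagreement between neighbors by the semi-norm
\[
\loc{v}\coloneqq\max\{|v_i-v_j|: 1\leq i\leq N,\ j\in\mathcal N_i\}.
\]

\subsection{Quantization scheme}
We use the quantizer of \cite{Wakaiki2022}. For $E>0$, an odd number $R$, and $z\in[-E,E]$, let $Q_{E,R}[z]$ be the point of
\[
\{2pE/R:p\in\mathbb Z,\ |p|\leq(R-1)/2\}
\]
nearest to $z$, with ties resolved toward zero. This function is odd, and
\[
|z-Q_{E,R}[z]|\leq E/R,\qquad |Q_{E,R}[z]|\leq E.
\]
When agent $i$ samples at time $t$, it obtains $Q_{E(t),3}[x_i(t)-x_j(t)]$ for each $j\in\mathcal N_i$. The range $E(t)$ is common to all agents. No sensor is saturated precisely when
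\begin{equation}\label{eq:unsat}
\loc{x(t)}\leq E(t).
\end{equation}

\subsection{Communication and causality}
The agents share a clock, and we call each interval $[n,n+1)$ with integer $n\geq0$ a \emph{round}. At time $n$, an agent may sample, may broadcast one of $2d+1$ symbols, and chooses its input for the round. The symbol becomes available to the neighbors at time $n+1$. Agents have no identifiers, but each can associate a received symbol with the corresponding measurement. Local computation is exact and unrestricted. A rule that operates in this way is called a \emph{finite-level protocol}.

The lower bound covers a much larger class.

\begin{definition}
A \emph{causal protocol on $G$} assigns a function $x\colon[0,\infty)\to\mathbb R^N$ to each $x_0$ satisfying Assumption~\ref{as:initial}, in such a way that $x_i(t)$ depends only on the values $x_{j0}$ with $\dist(i,j)\leq\lceil t\rceil$. It is \emph{average-preserving} if $\ave(x(t))=\ave(x_0)$ for all $t$ and $x_0$.
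\end{definition}

A causal protocol may depend on $G$ and on $i$ in any way. Every finite-level protocol is causal: by induction on $n$, the data held by an agent at time $n$ depend only on the initial states within distance $n+1$.

\section{Preliminaries}\label{sec:prelim}
Let $\Lambda(u)\coloneqq e^{W(u)}=u/W(u)$, which is the solution of $\Lambda\log\Lambda=u$. The function $\Lambda$ is increasing, $\max\{1,\sqrt u\}\leq\Lambda(u)\leq1+u$, and $\Lambda(cu)\leq c\Lambda(u)$ for $c\geq1$. Since $\Psi(\ell)=\ell\Lambda(\ell\log d)$, the function $\Psi$ is increasing and
\begin{equation}\label{eq:scaling}
\Psi(c\ell)\leq\max\{c,c^2\}\Psi(\ell)\qquad\text{for all }c,\ell>0.
\end{equation}

\subsection{Quantized computation of a resolvent}
Define
\[
\theta\coloneqq\frac1{2d^2},\qquad K\coloneqq(I-\theta A)^{-1}=\sum_{m\geq0}\theta^mA^m.
\]
In this section we fix an integer $r\geq3$ known to all agents and set
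\[
\zeta\coloneqq d^{-r},\qquad\nu\coloneqq d^{-3r},\qquad\xi\coloneqq d^{-6r}.
\]
The entries of $K$ are nonnegative. Since $\|\theta A\|_\infty\leq1/(2d)$ and $\theta\geq d^{-3}$,
\begin{equation}\label{eq:K}
\|K\|_\infty\leq\frac65,\qquad K_{ij}\geq\nu\quad\text{if }\dist(i,j)\leq r.
\end{equation}

\begin{lemma}\label{lem:resolvent}
Suppose that agent $i$ holds $a_i$, where $\|a\|_\infty\leq d^{4r}$. In $10r$ rounds, the agents can compute a vector $\mathcal K[a]$ whose $i$-th entry is known to agent $i$ and its neighbors and which satisfies
\[
\|a-(I-\theta A)\mathcal K[a]\|_\infty\leq\xi,\qquad
\|\mathcal K[a]-Ka\|_\infty\leq2\xi.
\]
\end{lemma}
\begin{proof}
Set $\phi^0\coloneqq0$, $\rho^m\coloneqq a-(I-\theta A)\phi^m$, and $B_m\coloneqq d^{4r-m}$. In round $m$, agent $i$ broadcasts the index of $q_i^m\coloneqq Q_{B_m,2d+1}[\rho_i^m]$, and we put $\phi^{m+1}\coloneqq\phi^m+q^m$. Each agent knows its own entry of $\phi^m$ and those of its neighbors, so it can evaluate $\rho_i^m$. If $\|\rho^m\|_\infty\leq B_m$, then
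\[
\|\rho^{m+1}\|_\infty=\|\rho^m-q^m+\theta Aq^m\|_\infty
\leq\frac{B_m}{2d+1}+\frac{B_m}{2d}\leq B_{m+1}.
\]
Thus $\mathcal K[a]\coloneqq\phi^{10r}$ satisfies the first inequality. The second follows from \eqref{eq:K}.
\end{proof}

\subsection{Conservative transport}
The next subroutine transfers a bounded amount from a set $S$ to a set $T$. In every nearby pair from $S\times T$, at least one agent changes substantially.

\begin{lemma}\label{lem:transport}
Let $S$ and $T$ be disjoint sets of agents, each agent knowing its own membership. In $O(\Psi(r))$ rounds, the exact number depending only on $r$ and $d$, each agent $i$ can compute a number $y_i$ such that:
\begin{enumerate}[a)]
\item $\sum_i y_i=0$.
\item $|y_i|\leq2$ for all $i$. Moreover, $y_i\leq\zeta$ if $i\notin T$, and $y_i\geq-\zeta$ if $i\notin S$.
\item If $i\in S$, $j\in T$, and $\dist(i,j)\leq r$, then $y_i\leq-1/2$ or $y_j\geq1/2$.
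\end{enumerate}
\end{lemma}
\begin{proof}
Set $J\coloneqq\lceil\Lambda(4r\log d)\rceil$, $y^1\coloneqq0$, and $T_1\coloneqq T$. For $m=1,\dots,J$, the agents perform the following operations.
\begin{enumerate}[i)]
\item Compute $\hat n^m\coloneqq\mathcal K[\mathbf1_{T_m}]$, and set
\[
S_m\coloneqq\{i\in S:y_i^m>-3/4,\ \hat n_i^m\geq\nu/2\}.
\]
\item Set $a_i\coloneqq1/\hat n_i^m$ on $S_m$ and $a_i\coloneqq0$ elsewhere. Compute $\phi\coloneqq\mathcal K[a]$.
\item Set $b_i\coloneqq1/\max\{1,\phi_i\}$ on $T_m$ and $b_i\coloneqq0$ elsewhere. Compute $\psi\coloneqq\mathcal K[b]$.
\item Set
\begin{equation}\label{eq:flow}
y_i^{m+1}\coloneqq y_i^m+\theta\sum_{j\in\mathcal N_i}(\psi_i\phi_j-\phi_i\psi_j)
\end{equation}
and $T_{m+1}\coloneqq\{i\in T_m:y_i^{m+1}<3/4\}$.
\end{enumerate}
The output is $y\coloneqq y^{J+1}$. Lemma~\ref{lem:resolvent} applies because $\|a\|_\infty\leq2/\nu\leq d^{4r}$. The number of rounds is $30rJ\leq150\Psi(r)$.

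a) The summand in \eqref{eq:flow} is antisymmetric in $i$ and $j$.

b) Let $\rho\coloneqq a-(I-\theta A)\phi$ and $\rho'\coloneqq b-(I-\theta A)\psi$. Substituting for $\theta A\phi$ and $\theta A\psi$ in \eqref{eq:flow} gives
\begin{equation}\label{eq:increment}
y_i^{m+1}-y_i^m=b_i\phi_i-a_i\psi_i+(\psi_i\rho_i-\phi_i\rho_i').
\end{equation}
Since $|\psi_i|\leq2$ and $|\phi_i|\leq3/\nu$, the last term has modulus at most $5\xi/\nu$.

Put $n^m\coloneqq K\mathbf1_{T_m}$, so that $n_i^m\geq\nu/2-2\xi>0$ on $S_m$, and define
\[
g_i^m\coloneqq b_i\max\{\phi_i,0\},\qquad
h_i^m\coloneqq\begin{cases}(Kb)_i/n_i^m&\text{if }i\in S_m\\0&\text{otherwise.}\end{cases}
\]
Both numbers lie in $[0,1]$; for $h_i^m$ this follows from $0\leq b\leq\mathbf1_{T_m}$. From $\phi_i\geq-2\xi$ we get $|b_i\phi_i-g_i^m|\leq2\xi$. For $i\in S_m$,
\[
|a_i\psi_i-h_i^m|\leq\frac{|\psi_i-(Kb)_i|+h_i^m|n_i^m-\hat n_i^m|}{\hat n_i^m}\leq\frac{8\xi}{\nu}.
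\]
Hence \eqref{eq:increment} differs from $g_i^m-h_i^m$ by at most $15d^{-3r}$. Because $d^r\geq27$ and $J\leq2+4\log d^r\leq d^r$, we obtain
\begin{equation}\label{eq:cumulative}
\Big|y_i^m-\sum_{m'<m}(g_i^{m'}-h_i^{m'})\Big|\leq\zeta\leq\frac1{27},\qquad1\leq m\leq J+1.
\end{equation}
Now $g^m$ vanishes outside $T$ and $h^m$ vanishes outside $S$, which gives the two one-sided bounds. For $i\in T$, we have $g_i^m>0$ only if $y_i^m<3/4$. Thus $\sum_mg_i^m\leq7/4+\zeta$ and $y_i\leq2$. The same argument gives $y_i\geq-2$ for $i\in S$.

c) If an agent in $T_m$ has $\phi$-value greater than one in iteration $m$, then its $g^m$-value is one, and it is not in $T_{m+1}$ by \eqref{eq:cumulative}. Therefore $b\geq\mathbf1_{T_{m+1}}$, and
\begin{equation}\label{eq:ratio}
h_i^m\geq n_i^{m+1}/n_i^m\qquad\text{for all }i\in S_m.
\end{equation}
Suppose that $i\in S$ and $j\in T$ satisfy $\dist(i,j)\leq r$, $y_i>-1/2$, and $y_j<1/2$. By \eqref{eq:cumulative},
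\[
y_i^m\geq y_i-2\zeta>-3/4,\qquad y_j^m\leq y_j+2\zeta<3/4
\]
for all $m\leq J+1$. Hence $j\in T_m$, and \eqref{eq:K} gives $\nu\leq n_i^m\leq2$. In particular, $\hat n_i^m\geq\nu-2\xi\geq\nu/2$, so $i\in S_m$ for all $m\leq J$. By \eqref{eq:ratio} and the inequality of arithmetic and geometric means,
\[
\sum_{m=1}^Jh_i^m\geq J\left(\frac{n_i^{J+1}}{n_i^1}\right)^{1/J}\geq J\left(\frac\nu2\right)^{1/J}\geq1,
\]
where we used $J^J\geq d^{4r}\geq2/\nu$. Then $y_i\leq-1+\zeta$, a contradiction.
\end{proof}

\section{Consensus Analysis}\label{sec:analysis}
We first show that one three-level sample is enough to compute a zero-sum displacement that reduces the range by the factor $5/6$. The protocol repeats this operation.

\subsection{Weights of walks}\label{sec:walks}
Let $v\in\mathbb R^N$ be the state at a sampling time. Suppose that the agents know $E>0$ and $\ell\geq2$ with
\begin{equation}\label{eq:phase}
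\loc v\leq E,\qquad\max_iv_i-\min_iv_i\leq\ell E.
\end{equation}
For $j\in\mathcal N_i$, put $z_{ij}\coloneqq Q_{E,3}[v_i-v_j]-E/3$. Since the quantizer is odd, agent $i$ knows both $z_{ij}$ and $z_{ji}$. We have
\begin{equation}\label{eq:z}
z_{ij}\leq v_i-v_j\leq z_{ij}+2E/3.
\end{equation}
For a walk $P=(i_0,\dots,i_m)$ of length $|P|=m\geq0$, a displacement $\delta\in\mathbb R^N$, and a slope $s\geq0$, define
\[
w(P;\delta,s)\coloneqq\sum_{n=1}^mz_{i_{n-1}i_n}+\delta_{i_0}-\delta_{i_m}-sm.
\]
This weight is additive under concatenation of walks, and \eqref{eq:z} gives
\begin{equation}\label{eq:drop}
w(P;\delta,s)\leq(v+\delta)_{i_0}-(v+\delta)_{i_m}.
\end{equation}

The displacement is built in stages. Let $\mu\coloneqq\sqrt{31/32}$, $s_0\coloneqq0$, and
\[
M_k\coloneqq\mu^{2k}\ell E,\qquad r_k\coloneqq\lceil768\mu^k\ell\rceil,\qquad s_{k+1}\coloneqq s_k+\frac{M_k}{r_k}.
\]
Let $k^*$ be the first index with $M_{k^*}\leq E/12$. From $1-\mu\geq1/64$ and from $\mu^{2k}\ell>1/12$ for $k<k^*$, we obtain
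\begin{equation}\label{eq:parameters}
s_{k^*}\leq E/12,\qquad r_k^2\geq49152\,\ell\quad\text{for }k<k^*.
\end{equation}

\begin{lemma}\label{lem:stage}
Assume \eqref{eq:phase}. Starting from $\delta^0\coloneqq0$, the agents can compute zero-sum vectors $\delta^1,\dots,\delta^{k^*}$, agent $i$ holding the $i$-th entries, such that
\begin{equation}\label{eq:invariant}
w(P;\delta^k,s_k)\leq M_k\qquad\text{for all walks }P.
\end{equation}
The passage from $\delta^k$ to $\delta^{k+1}$ has the following properties:
\begin{enumerate}[a)]
\item It takes a fixed number $O(\Psi(r_k))$ of rounds and changes each entry by at most $M_k/4$.
\item It raises the maximum, and lowers the minimum, of $v+\delta^k$ by at most $M_k/(512\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $k=0$, \eqref{eq:invariant} follows from \eqref{eq:phase} and \eqref{eq:drop}. Suppose that $\delta^k$ has been constructed for some $k<k^*$. Write $M\coloneqq M_k$, $r\coloneqq r_k$, $\delta\coloneqq\delta^k$, and $w(P)\coloneqq w(P;\delta,s_{k+1})$. Then
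\begin{equation}\label{eq:short}
w(P)\leq M(1-|P|/r).
\end{equation}
Let $F_i$ and $F_i'$ be the largest weights of walks starting and ending at $i$, respectively. Walks of length zero have weight zero. By \eqref{eq:short}, both maxima lie in $[0,M]$ and are attained by walks of length at most $r$.

First we compute these numbers approximately. We have $F_i=\delta_i+U_i^r$, where
\[
U_i^0\coloneqq-\delta_i,\qquad
U_i^{m+1}\coloneqq\max\Big\{-\delta_i,\ \max_{j\in\mathcal N_i}(z_{ij}-s_{k+1}+U_j^m)\Big\}.
\]
The agents run this recursion, rounding each transmitted value to the nearest multiple of $M/(8r)$. The recursion is nonexpansive in the maximum norm, so the result $\hat F_i$ satisfies $|\hat F_i-F_i|\leq M/8$. Replacing $(z_{ij},\delta)$ by $(z_{ji},-\delta)$ gives an approximation $\hat F_i'$ of $F_i'$ with the same accuracy.

By a) for the earlier stages, $\|\delta\|_\infty\leq8\ell E$. Since $0\leq\delta_i+U_i^m\leq M$, each transmitted value has modulus at most $10\ell E$. It is therefore encoded by an integer of modulus at most $80\ell Er/M\leq960\ell r\leq r^3$. The computation takes $O(r\log r)$ rounds, which is $O(\Psi(r))$ because $\Lambda(u)\geq\sqrt u$.

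Next, define
\[
S\coloneqq\{i:\hat F_i\geq3M/4\},\qquad T\coloneqq\{i:\hat F_i'\geq3M/4\}.
\]
Each agent in $S$ is the start, and each agent in $T$ is the end, of a walk of weight at least $5M/8$. These sets are disjoint, since otherwise concatenation would give a weight greater than $M$. Let $y$ be given by Lemma~\ref{lem:transport}, and set
\[
\delta^{k+1}\coloneqq\delta+\frac M8y.
\]
This vector has zero sum, and a) holds.

To prove \eqref{eq:invariant} for $k+1$, let $P$ be a walk from $i$ to $j$. Its new weight is $w(P)+M(y_i-y_j)/8$. If $i\in T$ or $j\in S$, then concatenation with a walk of weight at least $5M/8$ shows that $w(P)\leq3M/8$. The new weight is then at most $7M/8$.

Otherwise, $y_i\leq\zeta$ and $y_j\geq-\zeta$, where $\zeta=d^{-r}\leq1/27$. If $w(P)<7M/8$, the new weight is at most $(7/8+\zeta/4)M$. If $w(P)\geq7M/8$, then $i\in S$, $j\in T$, and $|P|\leq r$ by \eqref{eq:short}. Lemma~\ref{lem:transport}.c) gives $y_i-y_j\leq-1/2+\zeta\leq-1/4$. In every case the new weight is at most $31M/32=M_{k+1}$.

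Finally we prove b). By \eqref{eq:drop}, an agent in $T$ lies at least $5M/8$ below the maximum of $v+\delta$, and it rises by at most $M/4$. Every other agent rises by at most $\zeta M/8$. Moreover, $\zeta\leq r^{-2}\leq1/(64\ell)$ by \eqref{eq:parameters}. This proves the assertion for the maximum, and the minimum is treated symmetrically.
\end{proof}

\subsection{Design of quantization ranges}
\begin{proposition}\label{prop:phase}
There is an integer $\tau(\ell)$, depending only on $\ell$ and $d$, with $1\leq\tau(\ell)\leq C_1\Psi(\ell)$ for an absolute constant $C_1$, such that the following holds. Under \eqref{eq:phase}, the agents can compute from one sample and in $\tau(\ell)$ rounds a zero-sum vector $\delta$ satisfying
\[
\loc{v+\delta}\leq\frac56E,\qquad
\min_jv_j-\frac E{16}\leq v_i+\delta_i\leq\max_jv_j+\frac E{16}\quad\text{for all }i.
\]
\end{proposition}
\begin{proof}
Take $\delta\coloneqq\delta^{k^*}$. Applying \eqref{eq:invariant} to a single edge and using \eqref{eq:z} and \eqref{eq:parameters}, we get
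\[
(v+\delta)_i-(v+\delta)_j\leq M_{k^*}+s_{k^*}+\frac23E\leq\frac56E
\]
for all $j\in\mathcal N_i$. The bounds on the entries follow from Lemma~\ref{lem:stage}.b) and $\sum_kM_k=32\ell E$. For $k<k^*$ we have $r_k\leq1536\mu^k\ell$, and hence $\Psi(r_k)\leq1536^2\mu^k\Psi(\ell)$ by \eqref{eq:scaling}. Summing over $k$ bounds the number of rounds.
\end{proof}

The protocol can use a bound on the diameter of $G$, but it does not need one. Let $\tilde D\in[2,\infty]$ be such a bound, with $\tilde D\coloneqq\infty$ when none is available. For $p=0,1,\dots$, define
\[
\ell_p\coloneqq\min\{2(6/5)^p,\tilde D\},\qquad t_0\coloneqq0,\qquad t_{p+1}\coloneqq t_p+2\tau(\ell_p),
\]
and
\begin{equation}\label{eq:range}
E(t)\coloneqq2(5/6)^pE_0,\qquad t_p\leq t<t_{p+1}.
\end{equation}

\begin{algorithm}[Agent $i$ on the interval $t_p\leq t<t_{p+1}$]\label{alg:main}\mbox{}

\noindent\textbf{Step 1.} At time $t_p$, sample with range $E(t_p)$.

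\noindent\textbf{Step 2.} For $\tau(\ell_p)$ rounds, apply $u_i=0$ and compute $\delta_i$ as in Proposition~\ref{prop:phase}, with $E=E(t_p)$ and $\ell=\ell_p$.

\noindent\textbf{Step 3.} For the remaining $\tau(\ell_p)$ rounds, apply $u_i=\delta_i/\tau(\ell_p)$.
\end{algorithm}

\subsection{Main result}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{as:graph} and \ref{as:initial}, the finite-level protocol in Algorithm~\ref{alg:main} has the following properties:
\begin{enumerate}[a)]
\item For all $t\geq0$, the unsaturation condition \eqref{eq:unsat} holds, $\ave(x(t))=\ave(x_0)$, and $|x_i(t)-\ave(x_0)|\leq2E_0$ for all $i$.
\item For $0<\varepsilon\leq1$,
\[
E(t)\leq\varepsilon E_0\qquad\text{whenever}\quad
t\geq C\Psi(1/\varepsilon)=\frac{C\log d}{\varepsilon^2W(\varepsilon^{-1}\log d)}.
\]
Each agent samples $O(\log(2/\varepsilon))$ times before this range is reached. Every $x_i(t)$ converges to $\ave(x_0)$.
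\item If $\tilde D<\infty$, then $E(t)\leq\frac{12}5E_0e^{-\omega t}$ for all $t\geq0$, where $\omega\coloneqq1/(C\Psi(\tilde D))$.
\end{enumerate}
\end{theorem}
\begin{proof}
a) We show by induction on $p$ that $\loc{x(t_p)}\leq E(t_p)$ and
\[
|x_i(t_p)-\ave(x_0)|\leq E_0+\frac1{16}\sum_{p'<p}E(t_{p'})\leq\frac74E_0
\]
for all $i$. For $p=0$, this follows from Assumption~\ref{as:initial}. If it holds for $p$, then
\[
\max_ix_i(t_p)-\min_ix_i(t_p)\leq\min\{4E_0,\tilde DE(t_p)\}=\ell_pE(t_p).
\]
Thus \eqref{eq:phase} holds, and Proposition~\ref{prop:phase} gives the claim for $x(t_{p+1})=x(t_p)+\delta$. On $[t_p,t_{p+1}]$, the state is a convex combination of $x(t_p)$ and $x(t_{p+1})$, so both bounds in a) hold there. The average is constant because $\delta$ has zero sum.

b) Let $p$ be the first index with $2(5/6)^p\leq\varepsilon$. Then $p=O(\log(2/\varepsilon))$, and $\ell_{p'}\leq4(5/6)^{p-1-p'}/\varepsilon$ for $p'<p$. By \eqref{eq:scaling},
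\[
t_p\leq2C_1\sum_{p'<p}\Psi(\ell_{p'})\leq192C_1\Psi(1/\varepsilon).
\]
Convergence follows from $|x_i(t)-\ave(x_0)|\leq(N-1)E(t)$.

c) For $t_p\leq t<t_{p+1}$, we have $t\leq2(p+1)C_1\Psi(\tilde D)$ and $E(t)=\frac{12}5(5/6)^{p+1}E_0$. Thus $C\coloneqq192C_1$ works here as well.
\end{proof}

\section{Optimality of the Quantization Range}\label{sec:lower}
We now prove that the time in Theorem~\ref{thm:main}.b) cannot be improved. Conservation forces a typical agent to stay high when most initial states are high, and to stay low when most are low. We construct initial states in which these two situations appear, from local data, to occur next to each other.

\subsection{Two auxiliary constructions}
Fix an integer $k\geq1$. Let $H$ be a graph whose vertices carry signs $\chi(h)\in\{-1,1\}$. The \emph{view} of a vertex $h$ is the rooted tree of nonbacktracking walks of length at most $k$ from $h$, in which a walk ending at $h'$ is marked by $\chi(h)\chi(h')$. Isomorphisms of views must preserve the root and the marks.

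The first lemma is a regular, signed version of the cluster trees of \cite{Kuhn2016}. It is proved in Appendix~A.

\begin{lemma}\label{lem:base}
Let $\Delta\coloneqq2(4k+4)^{k+1}$. There are a finite simple $\Delta$-regular graph $H$, signs $\chi$, and a vertex set $V_\emptyset$ such that:
\begin{enumerate}[a)]
\item $V_\emptyset$ contains at least three quarters of the vertices, and $\chi=1$ on $V_\emptyset$.
\item The mean distance from a vertex of $H$ to $V_\emptyset$ is at most $4/9$.
\item All vertices in $V_\emptyset$ have isomorphic views. Some vertex $h^*$ adjacent to $V_\emptyset$ has the same view, although $\chi(h^*)=-1$.
\end{enumerate}
\end{lemma}

Let $B$ be the set of words of length at most $k$ over $\{1,\dots,\Delta\}$ in which consecutive letters differ. Joining each word to its one-letter extensions makes $B$ the ball of radius $k$ in the $\Delta$-regular tree, rooted at the empty word $e$. A \emph{chart} is a map $\alpha$ from $B$ to the vertices of $H$ that preserves adjacency and is injective on the neighbors of each word. We call $\alpha(e)$ its center and write $\mathcal C$ for the set of charts.

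The charts centered at $h$ correspond bijectively to the rooted tree isomorphisms from $B$ onto the tree underlying the view of $h$. In particular, their number does not depend on $h$. The next lemma, proved in Appendix~B, realizes all charts at every point of one finite network.

\begin{lemma}\label{lem:host}
There are a finite set $X$, fixed-point-free involutions $u\mapsto uc$ of $X$ for $c=1,\dots,\Delta$ that together act transitively, and maps $\Phi_\alpha$ from $X$ to the vertices of $H$ for $\alpha\in\mathcal C$, such that:
\begin{enumerate}[a)]
\item For all $u$ and $\alpha$, the map $c\mapsto\Phi_\alpha(uc)$ is a bijection onto the neighbors of $\Phi_\alpha(u)$.
\item For each $u$, as $\alpha$ runs through $\mathcal C$, the map $B\ni g\mapsto\Phi_\alpha(ug)$ runs through $\mathcal C$ exactly once. Here the letters of $g$ are applied from left to right.
\end{enumerate}
\end{lemma}

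\subsection{Lower bound}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. For all $d\geq3$ and $0<\varepsilon\leq10^{-4}$, there is a connected graph $G$ with degrees at most $d$ such that, for every causal protocol on $G$ and every $t\leq c_0\Psi(1/\varepsilon)$, some $x_0\in\{-E_0/2,E_0/2\}^N$ gives
\[
\loc{x(t)}>\varepsilon E_0\qquad\text{or}\qquad|\ave(x(t))-\ave(x_0)|>E_0/8.
\]
\end{theorem}
\begin{proof}
Set
\[
\ell\coloneqq\left\lfloor\frac1{70\varepsilon}\right\rfloor,\qquad
\Lambda_0\coloneqq\Lambda(\ell\log d),\qquad
k\coloneqq\left\lfloor\frac{\Lambda_0}8\right\rfloor-1.
\]
Then $\ell\geq142$ and $\ell\geq1/(71\varepsilon)$. It follows that $\Lambda_0\geq32$ and $k\geq\Lambda_0/16$. By \eqref{eq:scaling},
\[
2\ell k\geq\Psi(\ell)/8\geq c_0\Psi(1/\varepsilon),\qquad c_0\coloneqq\frac1{8\cdot71^2}.
\]
Apply Lemmas~\ref{lem:base} and \ref{lem:host} with this $k$. We have $\Delta\leq(d-1)^\ell$, since
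\[
\log\Delta\leq(k+1)\log(8k+8)\leq\frac{\Lambda_0\log\Lambda_0}8=\frac{\ell\log d}8\leq\ell\log(d-1).
\]

First we construct $G$. Take the complete $(d-1)$-ary tree of depth $\ell$ and attach a path of length $\ell$ to every leaf. Choose $\Delta$ of the far ends of these paths, call them terminals, and number them $1,\dots,\Delta$. We call the resulting tree a block. The graph $G$ has one block for each $u\in X$, and terminal $c$ of block $u$ is joined to terminal $c$ of block $uc$. It is simple and connected, and its degrees are at most $d$.

A block has diameter at most $4\ell$, so agents in blocks $u$ and $uc$ are at distance at most $9\ell$. Within a block, distinct terminals are at distance at least $2\ell$. A path that uses $k+1$ edges between blocks therefore has length greater than $2\ell k$. Consequently, for $t\leq2\ell k$, the states in block $u$ at time $t$ depend only on the initial states in the blocks $ug$ with $g\in B$.

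Next we choose the initial states. For $\sigma\in\{-1,1\}$ and $\alpha\in\mathcal C$, let every agent in block $u$ start at
\[
\sigma\chi(\Phi_\alpha(u))E_0/2.
\]
These states satisfy Assumption~\ref{as:initial}. Fix $t\leq2\ell k$, and suppose that the conclusion fails for all of them. Let $Y_\sigma(u,\alpha)$ be the mean state in block $u$ at time $t$. For a vertex $h$ of $H$, let $\bar Y_\sigma(h)$ be the mean of $Y_\sigma$ over
\[
\mathcal F_h\coloneqq\{(u,\alpha)\in X\times\mathcal C:\Phi_\alpha(u)=h\}.
\]
By Lemma~\ref{lem:host}.b), the sets $\mathcal F_h$ have equal size. We derive three properties of $\bar Y_\sigma$.

All blocks have equal size, so the mean of $\bar Y_\sigma$ over $H$ equals the mean of $\ave(x(t))$ over $\alpha$. The mean of $\sigma\,\ave(x_0)$ over $\alpha$ is $E_0/2$ times the mean of $\chi$, and is at least $E_0/4$ by Lemma~\ref{lem:base}.a). The bound on the shift of the average gives
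\begin{equation}\label{eq:mean}
\frac1{|H|}\sum_h\sigma\bar Y_\sigma(h)\geq\frac{E_0}8,
\end{equation}
where $|H|$ is the number of vertices of $H$.

Let $h$ and $h'$ be adjacent. By Lemma~\ref{lem:host}.a), each $(u,\alpha)\in\mathcal F_h$ has a unique $c$ with $(uc,\alpha)\in\mathcal F_{h'}$. This defines a bijection from $\mathcal F_h$ to $\mathcal F_{h'}$, whose inverse is given by the same rule. Hence
\begin{equation}\label{eq:lipschitz}
|\bar Y_\sigma(h)-\bar Y_\sigma(h')|\leq\eta\coloneqq9\ell\varepsilon E_0.
\end{equation}

Let $h$ and $h'$ have isomorphic views. An isomorphism induces a bijection from the charts centered at $h$ to those centered at $h'$ that preserves the pattern $g\mapsto\chi(\alpha(e))\chi(\alpha(g))$. Fix $u$. By Lemma~\ref{lem:host}.b), the initial states on the blocks $ug$, $g\in B$, then have the same distribution in the following two cases:
\begin{itemize}
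\item the sign is $\sigma\chi(h)$, and $\alpha$ is uniform subject to $\Phi_\alpha(u)=h$;
\item the sign is $\sigma\chi(h')$, and $\alpha$ is uniform subject to $\Phi_\alpha(u)=h'$.
\end{itemize}
Using causality and averaging over $u$, we obtain
\begin{equation}\label{eq:views}
\bar Y_{\sigma\chi(h)}(h)=\bar Y_{\sigma\chi(h')}(h').
\end{equation}

By \eqref{eq:views} and Lemma~\ref{lem:base}.c), the function $\bar Y_\sigma$ has a constant value $Z_\sigma$ on $V_\emptyset$, and $\bar Y_1(h^*)=Z_{-1}$. From \eqref{eq:mean}, \eqref{eq:lipschitz}, and Lemma~\ref{lem:base}.b), we get $\sigma Z_\sigma\geq E_0/8-4\eta/9$. Since $h^*$ is adjacent to $V_\emptyset$,
\[
\eta\geq Z_1-\bar Y_1(h^*)=Z_1-Z_{-1}\geq\frac{E_0}4-\frac{8\eta}9.
\]
This gives $\ell\varepsilon\geq1/68$, contrary to the choice of $\ell$.
\end{proof}

\begin{corollary}\label{cor:range}
Fix $d\geq3$. Suppose that every graph satisfying Assumption~\ref{as:graph} admits an average-preserving causal protocol for which \eqref{eq:unsat} holds, with one and the same function $E$, for all $t$ and all $x_0$ satisfying Assumption~\ref{as:initial}. Then
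\[
E(t)=\Omega\big(E_0/\sqrt{t\log t}\big)\qquad\text{as }t\to\infty.
\]
The range \eqref{eq:range} with $\tilde D=\infty$ has this property and is $O(E_0/\sqrt{t\log t})$. Here the constants depend only on $d$.
\end{corollary}
\begin{proof}
For fixed $d$, the function $\Psi(\ell)$ has order $\ell^2/\log\ell$, so its inverse has order $\sqrt{t\log t}$. Apply Theorems~\ref{thm:main} and \ref{thm:lower}.
\end{proof}

\begin{remark}
The optimality is a worst-case statement. The graph in Theorem~\ref{thm:lower} depends on $\varepsilon$ and is very large, and particular graphs allow faster ranges. The theorem also does not restrict protocols that abandon the average temporarily and restore it in the limit. The constants in Algorithm~\ref{alg:main} were chosen to keep the proofs short and are too large for practical use.
\end{remark}

\section{Examples and an Application}\label{sec:examples}
The first example shows that the Laplacian flow admits no size-independent range tending to zero. A pair of joined trees is used for related purposes in \cite{Feuilloley2015}.

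\begin{example}\label{ex:laplace}
Join the roots of two complete binary trees of depth $n\geq1$, so that $d=3$ and $N<2^{n+2}$. At depth $m$, take the initial state $(1-\frac23 2^{-m})E_0$ in one tree and its negative in the other. Let $L$ be the Laplacian matrix. The vector $Lx_0$ vanishes except at the leaves, where its modulus is $\frac23 2^{-n}E_0$. Since $\|e^{-Lt}\|_\infty=1$, the solution of $\dot x=-Lx$ satisfies
\[
\|x(t)-x_0\|_\infty\leq\tfrac23 2^{-n}E_0t.
\]
The roots initially differ by $2E_0/3$, so $\loc{x(t)}\geq E_0/3$ for all $t\leq N/16$.

The test vector equal to $1$ on one tree and $-1$ on the other gives $\lambda_2\leq4/N$. The sufficient condition of \cite{Wakaiki2022} therefore requires more than $3N/2$ levels and gives a decay rate of at most $4/N$. With three levels and $\tilde D=2n+1$, Theorem~\ref{thm:main}.c) gives a rate of order $\log\log N/(\log N)^2$.
\end{example}

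The second example shows that the lower bound fails without the constraint on the average.

\begin{example}\label{ex:free}
Suppose that $\loc x\leq E$. In each round, let agent $i$ sample and apply $u_i=E/3$ if some neighbor satisfies $x_j-x_i>E/3$, and $u_i=0$ otherwise. The states stay in the interval spanned by their initial values. A difference $x_j-x_i$ between neighbors cannot increase when it exceeds $E/3$, and otherwise it is at most $2E/3$ after the round. Hence no sensor saturates.

If $x_j-x_i>2E/3$ after $n$ rounds, then agent $i$ has moved in every round, so $nE/3\leq2E_0$. The range can thus be replaced by $2E/3$ after $\lfloor6E_0/E\rfloor+1$ rounds. Starting from $E=2E_0$, it reaches $\varepsilon E_0$ in time $O(1/\varepsilon)$.
\end{example}

Finally, consider fractional locally optimal load balancing \cite{Feuilloley2015}. Each vertex of a graph with degrees at most $d$ holds a load in $\{0,\dots,\ell\}$. The vertices must compute real flows on the edges after which all loads lie in $[0,\ell]$ and adjacent loads differ by at most one. In the LOCAL model, vertices have identifiers and exchange messages of unlimited length in synchronous rounds.

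\begin{corollary}\label{cor:load}
For $d\geq3$ and $\ell\geq10^4$, the deterministic LOCAL complexity of this problem, in the worst case over graphs of all sizes, is
\[
\Theta\left(\frac{\ell^2\log d}{\log(\ell\log d)}\right).
\]
The lower bound holds even if the graph is known in advance.
\end{corollary}
\begin{proof}
The displayed quantity is $\Theta(\Psi(\ell))$. For the lower bound, subtract $\ell/2$ from the loads and apply Theorem~\ref{thm:lower} with $E_0=\ell$ and $\varepsilon=1/\ell$. Its proof uses only the loads $0$ and $\ell$ and the output at one time.

For the upper bound, we must remove the overshoot in Proposition~\ref{prop:phase}. In Lemma~\ref{lem:transport}, replace both $K$ and $\mathcal K$ by the symmetric matrix $K'\coloneqq(d+1)^{-r}(I+A)^r$. It satisfies \eqref{eq:K}, vanishes beyond distance $r$, and can be applied exactly in $r$ rounds. In place of \eqref{eq:flow}, send the amount $a_iK'_{ij}b_j$ from $i$ to $j$ along a shortest path selected by the identifiers. The resulting edge flows can be computed in $O(r)$ rounds.

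The increment of $y_i$ is now exactly $b_i\phi_i-a_i\psi_i=g_i^m-h_i^m$. Thus Lemma~\ref{lem:transport} holds with $\zeta$ replaced by zero, and the proof of Lemma~\ref{lem:stage}.b) shows that the loads never leave $[0,\ell]$. Run Algorithm~\ref{alg:main} with this subroutine, $E_0=\ell$, and $\tilde D=\infty$ until the range is at most one, and add up the flows.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For first-order agents on undirected graphs of bounded degree, we have found the optimal order of a size-independent quantization range under preservation of the average. Three-level relative measurements and a fixed broadcast alphabet attain this order without spectral information. In the worst case, exact measurements and complete knowledge of the graph do not improve it. The protocol relies on a common clock and on communication between samples. It remains open whether the same order can be attained without them.

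\appendix
\section*{Appendix A: Proof of Lemma~\ref{lem:base}}
Let $\beta\coloneqq4k+4$. A \emph{type} is a word $w$ over $\{0,\dots,k\}$ of length $|w|\leq k+1$ in which no letter $j$ is directly followed by $j+1$. For each type, take a set $V_w$ of $n_0\beta^{-|w|}$ vertices with sign $(-1)^{|w|}$. The integer $n_0$ is chosen divisible enough for the following construction.

Whenever $wj$ is a type, connect $V_w$ and $V_{wj}$ by disjoint complete bipartite graphs, so that each vertex of $V_w$ has $\beta^j$ neighbors in $V_{wj}$ and each vertex of $V_{wj}$ has $\beta^{j+1}$ neighbors in $V_w$. The degree is now constant on each $V_w$ and at most $\sum_{j=0}^{k+1}\beta^j<\Delta$. Raise it to $\Delta$ by adding disjoint balanced complete bipartite graphs inside $V_w$. We call these additional edges padding.

The types of length $m$ contain at most $n_04^{-m}$ vertices in total, each within distance $m$ of $V_\emptyset$. Assertions a) and b) follow from $\sum_{m\geq0}4^{-m}=4/3$ and $\sum_{m\geq0}m4^{-m}=4/9$.

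For c), give an edge the product of the signs of its ends. Let all vertices be equivalent under $\sim_0$. Write $h\sim_{n+1}h'$ if some bijection between their neighbor sets preserves the edge signs and the $\sim_n$-classes. By induction, these are equivalence relations and $\sim_{n+1}$ refines $\sim_n$.

If $h\sim_kh'$, then their views are isomorphic. Indeed, we build the isomorphism level by level, so that corresponding walks of length $m$ have equal marks and $\sim_{k-m}$-equivalent ends. For $m<k$, the neighbors of the two ends have the same multiset of pairs consisting of an edge sign and a $\sim_{k-m-1}$-class. If $m\geq1$, the two predecessors contribute the same pair. After deleting them, we can match the remaining neighbors.

We next describe the neighbors of a vertex of type $w$, where $|w|\leq k$. Let $w^-$ be $w$ without its last letter. Apart from padding, the neighbors fall into slots. For $0\leq j\leq k$, slot $j$ contains $\beta^j$ vertices of type
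\[
w[j]\coloneqq\begin{cases}w^-&\text{if $w$ ends with }j-1\\wj&\text{otherwise.}\end{cases}
\]
If $w$ ends with $k$, there is one more slot, containing $\beta^{k+1}$ vertices of type $w^-$. Slot edges have sign $-1$, and padding edges have sign $1$. Define
\[
\rk(\emptyset)\coloneqq\infty,\qquad\rk(wj)\coloneqq\min\{\rk(w)+1,\ k-j\}.
\]

We claim that every vertex of type $pq$ is $\sim_n$-equivalent to every vertex of type $p'q$ whenever both types have length at most $k+1-n$ and
\[
\min\{\rk(p),\rk(p')\}+|q|\geq n.
\]
This is trivial for $n=0$. Let $n\geq1$, and assume the claim for $n-1$. The length condition for $n-1$ holds for all neighbors of the two vertices.

If $q$ is nonempty, the two types have the same slots. Corresponding slots have types $pq'$ and $p'q'$ with $|q'|\geq|q|-1$, so the induction hypothesis applies.

If $q$ is empty, then $\rk(p),\rk(p')\geq n\geq1$. Neither word ends with $k$, and both have exactly the slots $0,\dots,k$. Fix a slot $j$. If $p[j]=pj$ and $p'[j]=p'j$, apply the hypothesis with the suffix $j$. Otherwise one of $p,p'$ ends with $j-1$, which forces $k-j\geq n-1$. The definition of the rank then gives $\rk(p[j]),\rk(p'[j])\geq n-1$, and the hypothesis applies with the empty suffix.

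In both cases, the slots agree, so the numbers of padding neighbors agree as well. These neighbors have types $pq$ and $p'q$ and are $\sim_{n-1}$-equivalent by the hypothesis. This proves the claim.

Take $n=k$, let $p$ and $q$ be empty, and let $p'$ be either empty or the one-letter word $0$, whose rank is $k$. Then c) follows, with $h^*$ any vertex of type $0$. \qed

\section*{Appendix B: Proof of Lemma~\ref{lem:host}}
Multiply words over $\{1,\dots,\Delta\}$ by concatenating them and cancelling equal adjacent letters. For a letter $c$, let
\[
B_c\coloneqq\{g\in B:cg\in B\}.
\]
This subtree consists of the words of length at most $k-1$ and the words of length $k$ beginning with $c$. The map $g\mapsto cg$ is an involutive automorphism of $B_c$ that exchanges $e$ and $c$.

Call a map $\gamma$ from $B_c$ to the vertices of $H$ a partial chart if it preserves adjacency and is injective on the neighbors of each word. All partial charts have the same number of extensions to charts. To see this, add the missing words one at a time. The number of choices at each step is $\Delta$ minus the number of neighbors of the parent word that have already been mapped.

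If $\gamma$ is a partial chart, so is $\gamma^c(g)\coloneqq\gamma(cg)$. We have $(\gamma^c)^c=\gamma$, and $\gamma^c\neq\gamma$ because $H$ has no loops. For each pair $\{\gamma,\gamma^c\}$, choose a bijection between the two sets of extensions. These bijections and their inverses form a fixed-point-free involution $\pi_c$ of $\mathcal C$. Writing permutations on the right, we have
\[
(\alpha\pi_c)(g)=\alpha(cg)\qquad\text{for all }g\in B_c.
\]
Repeated application gives
\begin{equation}\tag{B1}\label{eq:shift}
(\alpha\pi_{c_1}\cdots\pi_{c_m})(e)=\alpha(c_1\cdots c_m)\qquad\text{for all }c_1\cdots c_m\in B.
\end{equation}

Let $X$ be the finite group generated by $\pi_1,\dots,\pi_\Delta$, and define
\[
uc\coloneqq u\pi_c,\qquad\Phi_\alpha(u)\coloneqq(\alpha u)(e).
\]
The maps $u\mapsto uc$ are fixed-point-free involutions and together act transitively on $X$. By \eqref{eq:shift}, $\Phi_\alpha(ug)=(\alpha u)(g)$ for all $g\in B$. Assertion a) holds because $\alpha u$ is a chart, and b) holds because $u$ is a permutation of $\mathcal C$. \qed

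\end{document}
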